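\documentclass[final,3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}
\title{Accuracy Thresholds for Fast and Fixed-Time Search for a Moving Target on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A target moves on an $M\times N$ grid, at most $k$ edges per round. In
each round a searcher learns, without noise, whether it lies in an
adaptively chosen subset. For $k=1$, Lebedev, Lebedev and Deppe proved
that accuracy eight is attainable: the search can always end with at
most eight positions possible just after the last answer. We determine
what such an accuracy costs. On the $N\times N$ grid with $k=1$, every
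accuracy from $8$ to $13$ takes $\Theta(N)$ queries, whereas accuracy
$14$ takes $2\log_2N+O(1)$. Fourteen is also the optimal unit-speed
accuracy on all sufficiently large tori. For a general speed $k$, the
least accuracy attainable on square grids with logarithmically many
queries is $(8\sqrt3-2)k^2+O(k)$. If the number of queries has to be
fixed in advance, however large, then the optimal accuracy is exactly
$12k^2$ for all $k\geq1$ and $M,N\geq53k^3$. Both constants exceed the
value $6+4\sqrt2$ given by the isoperimetric inequality. The lower
bounds come from a sharp inequality for two consecutive rounds.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In the basic problem of combinatorial search, a hidden element of an
$n$-set is found with $\lceil\log_2n\rceil$ subset queries; see
Katona's survey \cite{Katona}. A moving object can undo part of the
effect of each query, so that precision and duration become separate
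issues.

Search for moving objects goes back to Koopman \cite{Koopman}. Its
version with subset queries on graphs is due to Aydinian, Cicalese,
Deppe and V.~Lebedev \cite{ACDL}, who treated paths, cycles and trees.
A.~Lebedev and Deppe \cite{LD} allowed the target $k$ steps per round.
Counting the possible positions after one further movement, they showed
that a sweep attains the optimal accuracy $3k+1$ on a long path, and
that logarithmically many queries suffice exactly from accuracy $4k+1$
on. The inspection game of Bernshteyn and Lee \cite{BL} is related, but
there every inspected set has bounded size.

The closest work is that of A.~Lebedev, V.~Lebedev and Deppe
\cite{LLD}. They count the possible positions directly after the last
answer, as we do, and show that a unit-speed target on any finite
rectangular grid can be confined to eight positions. Their strategy has
two notable features. It drives the target against the boundary, and
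the termination argument yields a bound of order $MN$ on the number of
queries. It also stops at a moment that depends on the answers. They
remark, for their dimension-dependent bound, that nothing is claimed
when this moment is prescribed. Both features matter in the wireless
tracking application of \cite{LLD}, where a position may be needed
quickly or at a given time.

We determine how much accuracy is lost when either feature is given up.
For each speed $k$ there is a threshold $\sigma_k$ such that, on the
$N\times N$ grid, a fixed accuracy $s\geq\sigma_k$ takes
$2\log_2N+O(1)$ queries, while $s<\sigma_k$ requires $\Omega(N)$. Our
first main result is
\[
 \boxed{\sigma_1=14,\qquad
 (8\sqrt3-2)k^2<\sigma_k\leq(8\sqrt3-2)k^2+7k+1\quad(k\geq1).}
\]
The same statements hold for the optimal accuracy on sufficiently large
tori, with no limit on the number of queries.

A sweep of period four attains accuracy $6k^2+2k$ within $5(M+N)$
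queries. For $k=1$ this reaches the accuracy eight of \cite{LLD} in
linear time, and on square grids that order is optimal.

Our second main result concerns the best accuracy
$s^{\mathrm{fix}}_k(M,N)$ of a strategy whose stopping time is chosen
in advance:
\[
 \boxed{s^{\mathrm{fix}}_k(M,N)=12k^2}\qquad(k\geq1,\ M,N\geq53k^3).
\]
Thus eight becomes twelve when the stopping rule is removed.

The usual lower bound keeps the larger part after each query and applies
an isoperimetric inequality. It is sharp on cycles \cite{LD}. The same
volume argument, and the strategy of halving coordinates in turn, are
standard in estimation under data-rate constraints \cite{NFZE}. In the
plane this argument gives our unit-speed lower bounds, but for large $k$
it only gives the constant $6+4\sqrt2=11.65\ldots$, short of both
$8\sqrt3-2=11.85\ldots$ and $12$. The extremal sets are squares in
diagonal coordinates, and a square cannot be cut into two squares.
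Proposition~\ref{prop:two} measures the resulting loss for arbitrary
queries.

Section~\ref{sec:model} fixes the notation, and
Section~\ref{sec:reduction} contains the initial reductions.
Section~\ref{sec:two} proves the two-round inequality.
Section~\ref{sec:threshold} treats $\sigma_k$,
Section~\ref{sec:sweep} the sweep and fixed stopping times, and
Section~\ref{sec:torus} the torus. Open questions appear in
Section~\ref{sec:conclusion}.

\section{Model and Definitions}\label{sec:model}

Fix an integer speed $k\geq1$. For a vertex set $A$ of a graph, let
$\Gamma_j(A)$ be the set of vertices at distance at most $j$ from $A$,
and put $\Gamma=\Gamma_k$. The search starts from a set $D_0$ of
candidates. In round $i$ the target moves, and the searcher queries an
arbitrary set $T_i$, which may depend on earlier answers. The new
candidate set is
\[
 D_i=\Gamma(D_{i-1})\cap T_i\quad\text{or}\quad
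 D_i=\Gamma(D_{i-1})\setminus T_i
\]
for a positive or a negative answer, respectively. Only answers with
$D_i\neq\varnothing$ are feasible. On a finite graph, $D_0$ is the
whole vertex set. A strategy has \emph{accuracy} $s$ if it stops within
a bounded number of rounds, always with at most $s$ candidates. For
$k=1$ this is the model of \cite{LLD}.

We regard the grid $G_{M,N}=P_M\square P_N$ as the subset
$[1,M]\times[1,N]$ of the infinite grid $\mathbb Z^2$, which we call
the \emph{plane}. Intervals consist of integers, and the length of an
interval is its number of elements.

\begin{definition}[Number of queries and fixed-time accuracy]
Let $q_k(M,N;s)$ be the least worst-case number of queries of a
strategy of accuracy $s$ on $G_{M,N}$, or $\infty$ if there is none.
Let $s^{\mathrm{fix}}_k(M,N)$ be the least $s$ for which there are an
integer $d\geq1$ and an adaptive strategy on $G_{M,N}$ with
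$|D_d|\leq s$ for all feasible answer sequences.
\end{definition}

\begin{definition}[Planar accuracy]
Let $\sigma_k$ be the least $s$ such that every finite initial set in
the plane admits a strategy of accuracy $s$.
\end{definition}

Theorem~\ref{thm:time} will show that $\sigma_k$ is the threshold
described in the introduction. Candidate sets can only shrink if $D_0$
is made smaller or the plane is replaced by a finite grid. We may
therefore describe strategies through sets in the plane that
\emph{contain} the candidates.

We mostly use the diagonal coordinates $u=r+c$, $v=r-c$ of a vertex
$(r,c)$. The plane then becomes
\[
 \Lambda=\{(u,v)\in\mathbb Z^2:u\equiv v\pmod 2\},
\]
with distance $\max\{|u-u'|,|v-v'|\}$. An $a\times b$ \emph{box} is a
set $\Lambda\cap(I\times J)$, where $I$ and $J$ are intervals of
lengths $a$ and $b$. It has $\lfloor ab/2\rfloor$ or
$\lceil ab/2\rceil$ points, and shifting $I$ by one exchanges these
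values. Its neighborhood lies in an $(a+2k)\times(b+2k)$ box.
Throughout,
\[
 f(A)=|\Gamma(A)|,\qquad \beta=8\sqrt3-2,\qquad
 \delta=12-\beta=0.143\ldots,
\]
where $f$ refers to the plane except in Section~\ref{sec:torus}.

\section{Initial Box Reduction}\label{sec:reduction}

Suppose that one of the coordinates $r,c,u,v$ is known to lie in an
interval of length $L$. After a movement this length is at most $L+2k$.
To \emph{halve} the coordinate is to ask for one half of the enlarged
interval, which leaves length at most $\lceil L/2\rceil+k$. After $j$
consecutive halvings the length is at most
\begin{equation}\label{eq:halve}
 2^{-j}L+2k+1.
\end{equation}

\begin{proposition}\label{prop:reduce}
\textup{(a)} On $G_{M,N}$, at most $\log_2(MN)+3$ queries confine the
candidates to $8k+3$ consecutive rows and $8k+3$ consecutive columns.

\textup{(b)} In the plane, every finite initial set can be reduced to a
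subset of a $(4k+1)\times(6k+1)$ box in a bounded number of rounds.
\end{proposition}
\begin{proof}
(a) Let $M\leq N$. Halve $c$ for $\lceil\log_2(N/M)\rceil$ rounds. Both
$r$ and $c$ then lie in intervals of length at most $M+2k+1$. Now halve
$r$ and $c$ alternately. A pair of rounds replaces either length $L$ by
at most $L/2+3k+1/2$. After $\lceil\log_2M\rceil$ pairs, both lengths
are at most $(2k+2)+(6k+1)$.

(b) Halve $u$ and $v$ alternately. From one halving of a coordinate to
the next, its length changes from $L$ to at most $\lceil L/2\rceil+2k$.
It thus eventually stays at most $4k+1$ at these moments, and at most
$6k+1$ one round later.
\end{proof}

\section{A Two-Round Inequality}\label{sec:two}

The neighborhood of a $4k\times6k$ box lies in a $6k\times8k$ box,
which splits into two $6k\times4k$ boxes. Hence the searcher can
maintain $12k^2$ candidates forever. We show that in the plane no
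smaller number can be restored after two rounds. All sets of lattice
points in this section are finite.

\subsection{Projections and neighborhoods}

For a finite nonempty $U\subseteq\mathbb Z$ put
\[
 \ell(U)=|U+\{0,1\}|-1,\qquad \varepsilon(U)=\sum_{u\in U}(-1)^u,
\]
and let $\ell(\varnothing)=0$. The function $\ell$ is monotone, and
$|U|\leq\ell(U)$. Each parity class of $U$ has at most $(\ell(U)+1)/2$
elements, so $|\varepsilon(U)|\leq\ell(U)-|U|+1$. Call a set
\emph{balanced} if $|\varepsilon|\leq1$. The preceding bounds show that
$U$ extends to a balanced set of any size $m\geq\ell(U)$. Also,
\begin{equation}\label{eq:count}
 2\,|\Lambda\cap(U\times V)|=|U||V|+\varepsilon(U)\varepsilon(V).
\end{equation}

For $D\subseteq\Lambda$, let $U_D$ and $V_D$ be its projections to the
$u$-axis and the $v$-axis. Its \emph{width} is $w_D=\ell(U_D)$ and its
\emph{height} is $h_D=\ell(V_D)$. We omit the subscript when only one
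set is involved. Every statement below remains true with $u$ and $v$
exchanged.

\begin{lemma}\label{lem:expand}
If $|D|=n\geq1$, then
\begin{align}
 f(D)&\geq n+k(w+h)+2k^2-(w-|U|),\label{eq:expand}\\
 \sqrt{2f(D)-1}&\geq\sqrt{2n-1}+2k.\label{eq:iso}
\end{align}
\end{lemma}

Inequality \eqref{eq:iso} is a form of the known vertex-isoperimetric
inequality of the plane \cite{WW,Sieben}. We include a proof for
completeness.

\begin{proof}
Put $F=D+\{(0,\pm1)\}$ and $E=F+\{(\pm1,0)\}\subseteq\Gamma_1(D)$.
Counting on each line of constant $u$ gives $|F|\geq n+|U|$. Counting
on each line of constant $v$ gives $|E|\geq|F|+|V+\{\pm1\}|$. Every
$v\in V\setminus(V+\{\pm1\})$ supplies a point of $D$ outside $E$.
Therefore
\begin{equation}\label{eq:one}
 |\Gamma_1(D)|\geq n+|U|+|V+\{-1,0,1\}|\geq n+|U|+h+2.
\end{equation}
For $j\geq1$, the projections of $\Gamma_j(D)$ are $U+[-j,j]$ and
$V+[-j,j]$, with at least $w+2j$ and $h+2j$ elements. By
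\eqref{eq:one}, passing from $\Gamma_j(D)$ to $\Gamma_{j+1}(D)$ adds at
least $w+h+4j+2$ points. Summation proves \eqref{eq:expand}.

By iteration it suffices to prove \eqref{eq:iso} for one step, where it
reads
\begin{equation}\label{eq:isoone}
 |\Gamma_1(D)|\geq n+2+2\sqrt{2n-1}.
\end{equation}
By symmetry assume $w-|U|\leq g:=h-|V|$. Then $|\varepsilon(U)|$ and
$|\varepsilon(V)|$ are at most $g+1$. If $U$ contains both parities,
then also $|\varepsilon(U)|\leq|U|-2$, and \eqref{eq:count} gives
\[
 2n\leq|U||V|+(|U|-2)g+(g+1)\leq|U|h+1.
\]
Thus $|U|+h\geq2\sqrt{2n-1}$, and \eqref{eq:one} applies. If $U$ has
only one parity, then $D$ and $E$ are disjoint, so
\[
 |\Gamma_1(D)|\geq2n+|U|+|V|+1\geq2n+2\sqrt n+1.
\]
This implies \eqref{eq:isoone}, since
$2(\sqrt{2n-1}-\sqrt n)=2(n-1)/(\sqrt{2n-1}+\sqrt n)\leq n-1$.
\end{proof}

\begin{lemma}\label{lem:size}
Let $n$ be an integer with $11k^2\leq n<12k^2$. If $f(X)\leq2n$, then
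$|X|<n+\delta k^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:iso}, $|X|-n\leq n+2k^2-2k\sqrt{4n-1}$. The right side
increases with $n$ in the given range, so it is at most
$14k^2-1-2k\sqrt{48k^2-5}$. Squaring shows that
$2k\sqrt{48k^2-5}>8\sqrt3k^2-1$, and $\delta=14-8\sqrt3$.
\end{proof}

\subsection{Sets contained in a cross}

We say that $D$ lies in a \emph{cross of thickness} $\theta$ if
$D\subseteq(S\times\mathbb Z)\cup(\mathbb Z\times R)$ for some finite
$S,R$ with $\ell(S),\ell(R)\leq\theta$. The next observation lets us
handle queries of arbitrary shape.

\begin{lemma}\label{lem:cover}
If $\Gamma(D)\subseteq X\cup Y$, then $D$ lies in a cross of thickness
$\max\{0,\,w_Y-2k,\,h_X-2k\}$.
\end{lemma}
\begin{proof}
Let $K=\{-k,-k+2,\ldots,k\}$ and
\[
 S=\{u:u+K\subseteq U_Y\},\qquad R=\{v:v+K\subseteq V_X\}.
\]
Suppose $(u,v)\in D$ with $u\notin S$ and $v\notin R$. Choose
$i,j\in K$ with $u+i\notin U_Y$ and $v+j\notin V_X$. Since
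$i\equiv j\pmod2$, the point $(u+i,v+j)$ belongs to $\Gamma(D)$. It is
in neither $X$ nor $Y$, a contradiction. Finally,
$S+\{0,1\}+[-k,k]\subseteq U_Y+\{0,1\}$, so $\ell(S)\leq w_Y-2k$ if $S$
is nonempty. The same argument applies to $R$.
\end{proof}

For $a,t>0$ define
\[
 \Phi(a,t)=(t+2k)(a/t+2k)=a+2k(t+a/t)+4k^2.
\]
As a function of $t$, it decreases up to $t=\sqrt a$ and increases
afterwards. Moreover $\Phi(a+x,t)>\Phi(a,t)+x$ for $x>0$.

\begin{lemma}\label{lem:cross}
Let $k\geq2$ and $|D|=n\geq2$.

\textup{(a)} We have $2f(D)\geq\Phi(2n-1,h)+1$.

\textup{(b)} If $D$ lies in a cross of integer thickness
$\theta\geq2$, then $2f(D)\geq\Phi(a,t)+3$, where $a=2n-3$ and
$t=\min\{\theta,\sqrt a\}$.
\end{lemma}
\begin{proof}
Extend $U,V$ to balanced sets $U',V'$ of sizes $w,h$, and put
$g=w-|U|$.

(a) Each of the $g$ elements of $U'\setminus U$ accounts for at least
$(h-1)/2$ points of $\Lambda\cap(U'\times V')$ outside $D$. By
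\eqref{eq:count}, $2n\leq wh+1-g(h-1)$. If $h\geq2$, then
$k(h-1)/h\geq1$, so $kw-g\geq k(2n-1)/h$. Now apply
\eqref{eq:expand}. If $h=1$, then $w\geq2n-1$ and $h-|V|=0$, and we
apply \eqref{eq:expand} with the coordinates exchanged.

(b) Part (a) gives $2f(D)\geq\Phi(a,h)+3$ and $2f(D)\geq\Phi(a,w)+3$.
This suffices if $t=\sqrt a$ or $\min\{w,h\}\leq t$. Assume therefore
that $t=\theta<\min\{w,h\}$.

We may take $S\subseteq U$ and $R\subseteq V$. Each parity class of
$U'$ and of $V'$ has at least $\lceil\theta/2\rceil$ elements. Hence
$S,R$ extend to balanced sets $S'\subseteq U'$, $R'\subseteq V'$ of
size $\theta$. By \eqref{eq:count} and inclusion--exclusion,
$(S'\times V')\cup(U'\times R')$ contains at most
$(\theta(w+h-\theta)+3)/2$ points of $\Lambda$. They include $D$ and at
least $g(\theta-1)/2$ further points. Thus
\[
 a\leq\theta(w+h-\theta)-g(\theta-1).
\]
As $k(\theta-1)/\theta\geq1$, we get
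$k(w+h)-g\geq k(\theta+a/\theta)$, and \eqref{eq:expand} completes the
proof.
\end{proof}

\subsection{The inequality and its proof}

\begin{proposition}[Two-round inequality]\label{prop:two}
Let $k\geq1$, and let $n$ be an integer with $1\leq n<12k^2$. Suppose
that $|D|\geq n$, $\Gamma(D)\subseteq X\cup Y$ and $|X|\geq|Y|$. Then
\[
 f(X)>2n\qquad\text{or}\qquad f(Y)\geq2(n+\delta k^2).
\]
\end{proposition}
\begin{proof}
Passing to a subset, assume $|D|=n$. Suppose that $f(X)\leq2n$.

\smallskip
\noindent\textbf{Step 1: Small cases.}
If every $n$-set has more than $2n$ points in its neighborhood, then
$|X|>n$ and so $f(X)>2n$, contrary to assumption. By \eqref{eq:iso},
every $n$-set $A$ satisfies
\[
 f(A)-2n\geq2k\sqrt{2n-1}+2k^2-n.
\]
The right side is concave in $n$ and positive at $n=1$ and $n=11k^2$.
This settles $n\leq11k^2$, and in particular $k=1$. For $k=2$ the
values $n=45,46,47$ remain. Two applications of \eqref{eq:isoone}, each
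rounded up, give first $66,68,69$ and then $91,94,95$ points. In each
case this exceeds $2n$.

From now on $k\geq3$ and $11k^2<n\leq12k^2-1$. Lemma~\ref{lem:size}
gives $|X|<n+0.15k^2$, and hence
\begin{equation}\label{eq:apriori}
 f(D)<2n+0.3k^2,\qquad |Y|>f(D)-n-0.15k^2>9k^2.
\end{equation}
The last inequality uses \eqref{eq:iso}.

\smallskip
\noindent\textbf{Step 2: The cross is thick.}
Exchanging the coordinates if necessary, assume $w_Y\leq h_Y$. Put
\[
 \theta=\max\{2,\,w_Y-2k,\,h_X-2k\},\qquad a=2n-3,\qquad
 t=\min\{\theta,\sqrt a\}.
\]
Lemmas~\ref{lem:cover} and~\ref{lem:cross}(b) give
\begin{equation}\label{eq:fD}
 f(D)\geq\tfrac12\bigl(\Phi(a,t)+3\bigr)=n+k(t+a/t)+2k^2.
\end{equation}
Note that $\sqrt a>3.5k$. If $t\leq3.5k$, then
$f(D)\geq n+5.5k^2+(4n-6)/7$. Together with \eqref{eq:apriori} this
yields $36.4k^2<3n+6\leq36k^2+3$, which is false for $k\geq3$. Thus
$t>3.5k$, and $\theta$ equals $h_X-2k$ or $w_Y-2k$.

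\smallskip
\noindent\textbf{Step 3: The case $\theta=h_X-2k$ is impossible.}
Put $b=\Phi(a,t)/2$. By \eqref{eq:fD},
$2|X|-1\geq f(D)-1\geq b+\frac12$. Lemma~\ref{lem:cross}(a) therefore
gives
\[
 2f(X)>\Phi(b,h_X)+\tfrac32.
\]
Either $h_X=t+2k$, or else $t=\sqrt a$ and $h_X>t+2k=\sqrt{2b}$. In
both cases
\[
 \Phi(b,h_X)\geq\Phi(b,t+2k)
 =\frac a2+12k^2+3kt+\frac{2ka}{t}
 \geq\frac a2+12k^2+2k\sqrt{6a}.
\]
Since $12k^2\geq n+1$, it follows that
\[
 2f(X)>2n+1+2\sqrt{(n+1)(n-\tfrac32)}\geq4n.
\]
Here we used $(n+1)(n-\frac32)\geq(n-\frac12)^2$ for $n\geq4$. This
contradicts $f(X)\leq2n$.

\smallskip
\noindent\textbf{Step 4: The case $\theta=w_Y-2k$.}
Now $h_Y\geq w_Y\geq t+2k$. Since $|Y|>9k^2$, one projection of $Y$ has
more than $3k$ elements. Apply \eqref{eq:expand} with this projection
in the role of $U$, and then use \eqref{eq:apriori} and \eqref{eq:fD}:
\begin{align*}
 f(Y)&>|Y|+3k+(2k-1)(t+2k)+2k^2\\
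     &>(3k-1)t+ka/t+7.85k^2+k.
\end{align*}
The last expression increases for $t\geq3.5k$, because there
$ka/t^2<2k$. Substituting $t=3.5k$ and using $(10n+6)/7<17.15k^2$, we
obtain
\[
 f(Y)-2n>18.35k^2-2.5k-\frac{10n+6}{7}>1.2k^2-2.5k>0.3k^2>2\delta k^2.
 \qedhere
\]
\end{proof}

\section{The Threshold for Logarithmic Search}\label{sec:threshold}

\subsection{Arbitrary speed}

Although $12k^2$ is the least size that can be maintained, a searcher
who may stop at any time can do better by splitting unevenly. One part
is a square box, and the other is small enough to end the search.

\begin{theorem}\label{thm:sigma}
For every $k\geq1$,
\[
 \beta k^2<\sigma_k\leq\beta k^2+7k+1,\qquad \beta=8\sqrt3-2.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: An invariant for the target.}
Put $n=12k^2-1$. Call a finite set $D$ \emph{robust} if at least one of
the following holds:
\begin{enumerate}
\item[(i)] $|D|>n$ and $f(D)>2n$;
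\item[(ii)] $|D|>\beta k^2$ and $f(D)\geq2(n+\delta k^2)$.
\end{enumerate}
A robust set has more than $\beta k^2$ points and satisfies
$f(D)\geq2n+1$. By Lemma~\ref{lem:size}, every set with at least
$n+\delta k^2$ points is robust.

Let $D$ be robust, and let a query split $\Gamma(D)$ into $X$ and $Y$
with $|X|\geq|Y|$. Then $|X|>n$. If $f(X)>2n$, then $X$ is robust.
Otherwise Lemma~\ref{lem:size} gives $|X|<n+\delta k^2$. As
$f(D)\leq2|X|$, the set $D$ fails (ii) and hence satisfies (i).
Proposition~\ref{prop:two} now gives $f(Y)\geq2(n+\delta k^2)$. Also
\[
 |Y|\geq2n+1-|X|>n+1-\delta k^2=\beta k^2,
\]
so $Y$ is robust. Thus every query has an answer that preserves
robustness, and $\sigma_k>\beta k^2$.

\smallskip
\noindent\textbf{Step 2: Reaching a square box.}
Put $\alpha=4\sqrt3-2$ and $m=\lceil\alpha k\rceil\leq5k$. The number
$\alpha$ satisfies
\[
 24-\alpha^2/2=2\alpha+2=\beta.
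\]
After Proposition~\ref{prop:reduce}(b) and one movement, the candidates
lie in a $(6k+1)\times(8k+1)$ box, which has at most $24k^2+7k+1$
points. Query an $m\times m$ box inside it with at least $m^2/2$
points. A negative answer leaves at most $\beta k^2+7k+1$ candidates,
and we stop.

\smallskip
\noindent\textbf{Step 3: Shrinking the square.}
Suppose the candidates lie in a $j\times j$ box with $2\leq j\leq m$.
Inside the enlarged $(j+2k)\times(j+2k)$ box, query a
$(j-1)\times(j-1)$ box with at least $(j-1)^2/2$ points. A negative
answer leaves at most
\[
 \tfrac12\bigl((j+2k)^2+1-(j-1)^2\bigr)=2kj+j+2k^2
 \leq2k(\alpha k+1)+5k+2k^2=\beta k^2+7k
\]
candidates, and we stop. A positive answer decreases $j$. At $j=1$ a
single candidate remains.
\end{proof}

\begin{remark}[Terminal timing]
The irrational constant is specific to the terminal timing of
\cite{LLD}. If one counts $f(D)$ at termination, as in \cite{ACDL,LD},
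the planar accuracy lies between $24k^2-1$ and $24k^2+7k+1$. The lower
bound follows from Step~1, and the upper bound from
Proposition~\ref{prop:reduce}(b).
\end{remark}

\subsection{Unit speed}

\begin{theorem}\label{thm:fourteen}
$\sigma_1=14$.
\end{theorem}
\begin{proof}
By \eqref{eq:isoone}, the neighborhood of $14$ points has at least $27$
points. Some answer therefore retains $14$ candidates, and
$\sigma_1\geq14$. We now give a strategy.

\smallskip
\noindent\textbf{Step 1: Two finishing positions.}
The neighborhood of a $5\times6$ box lies in a $7\times8$ box of $28$
points, so one query leaves at most $14$. Next, suppose that
$\Gamma(D)$ lies in a set of $29$ points that contains a $5\times6$
box. Query this box, which has $15$ points. A negative answer leaves at
most $14$ candidates, and a positive answer gives the first position.

\smallskip
\noindent\textbf{Step 2: Reaching a finishing position.}
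After Proposition~\ref{prop:reduce}(b) and one movement, the candidates
lie in a $7\times9$ box. Write $\langle a,b;c,d\rangle$ for the set of
lattice points in $[a,b]\times[c,d]$, and shift the coordinates so that
our box is $\langle1,7;1,9\rangle$. In the shifted coordinates, $u+v$
is either even for all lattice points or odd for all of them. Query
\[
 E=\langle1,7;1,4\rangle\cup
 \begin{cases}
 \{(1,5),(3,5)\}&\text{in the even case},\\
 \{(2,5),(4,5)\}&\text{in the odd case}.
 \end{cases}
\]
The half-turn $(u,v)\mapsto(8-u,10-v)$ maps the rest of the box into
$E$. We may thus assume that the candidates lie in $E$.

In the even case,
$\Gamma(E)\subseteq\langle0,8;0,5\rangle\cup\{(0,6),(2,6),(4,6)\}$.
Split this set into the $5\times6$ box $\langle4,8;0,5\rangle$ and
\[
 F_1=\langle0,3;0,5\rangle\cup\{(0,6),(2,6),(4,6)\}.
\]
In the odd case,
$\Gamma(E)\subseteq\langle0,8;0,5\rangle\cup\{(1,6),(3,6),(5,6)\}$.
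Split this set into
\[
 F_2=\langle0,3;0,6\rangle\cup\{(4,1)\},\qquad
 F_3=\langle5,8;0,5\rangle\cup\{(4,3),(4,5),(5,6)\}.
\]
The neighbors of $(u,v)$ are the four points $(u\pm1,v\pm1)$. Hence
\begin{align*}
 \Gamma(F_1)&\subseteq\langle-1,4;-1,6\rangle
   \cup\{(-1,7),(1,7),(3,7),(5,7),(5,5)\},\\
 \Gamma(F_2)&\subseteq\langle-1,4;-1,7\rangle\cup\{(5,0),(5,2)\},\\
 \Gamma(F_3)&\subseteq\langle4,9;-1,6\rangle
   \cup\{(3,2),(3,4),(3,6),(4,7),(6,7)\}.
\end{align*}
The right sides have $24+5$, $27+2$ and $24+5$ points, and each
contains a $5\times6$ box. Step~1 finishes the search.
\end{proof}

\subsection{The number of queries}

\begin{theorem}\label{thm:time}
Fix positive integers $k,s$, and let $M\leq N$. With implied constants
depending only on $k$ and $s$,
\[
 q_k(M,N;s)=\log_2(MN)+O(1)\quad\text{if }s\geq\sigma_k,\qquad
 q_k(M,N;s)\geq\frac{M}{2k}-O(1)\quad\text{if }s<\sigma_k.
\]
\end{theorem}
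\begin{proof}
A target that never moves already forces $\log_2(MN/s)$ queries. If
$s\geq\sigma_k$, apply Proposition~\ref{prop:reduce}(a), followed by a
translate of one fixed planar strategy for a block of $8k+3$ rows and
columns. This proves the first claim.

If $s<\sigma_k$, some finite set $A$ in the plane admits no strategy of
accuracy $s$. For large $M$, place $A$ in the grid at distance at least
$M/2-C$ from the boundary, where $C$ depends only on $A$. Suppose a
strategy of accuracy $s$ on the grid uses at most $(M/2-C)/k$ queries.
No planar trajectory starting in $A$ leaves the grid in that time. The
same queries would thus achieve accuracy $s$ from $A$ in the plane, a
contradiction.
\end{proof}

\section{A Linear Sweep and Fixed Stopping Times}\label{sec:sweep}

As in \cite{LLD}, we keep the candidates in a strip and shorten the
strip by small queries at its end. Taking the strip along a diagonal
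makes it possible to gain one unit every four rounds, whatever the
answers are.

\begin{theorem}\label{thm:sweep}
For all $k,M,N\geq1$,
\[
 q_k(M,N;6k^2+2k)\leq5(M+N).
\]
The strategy can be chosen so that every final candidate set lies in a
$(2k+1)\times6k$ box.
\end{theorem}
\begin{proof}
A \emph{strip of type} $(z,j,i)$ is a set
\[
 \{(u,v)\in\Lambda:u\leq z,\ v\in J\}\cup
 \{(u,v)\in\Lambda:u=z+1,\ v\in I\},
\]
where $I\subseteq J$ are intervals of lengths $i$ and $j$, and $I$ may
be empty. Its neighborhood lies in the strip obtained by increasing $z$
by $k$ and extending $J$, and $I$ if it is nonempty, by $k$ at both
ends.

On the grid, $v$ ranges over an interval of length $M+N-1$. Halve $v$
for $\lceil\log_2(M+N)\rceil$ rounds. By \eqref{eq:halve} the remaining
length is at most $2k+1\leq4k$. The candidates then lie in a strip of
type $(M+N,4k,0)$.

From a strip of type $(z,4k,0)$, play the following four rounds.
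\begin{center}
\begin{tabular}{@{}clll@{}}
\toprule
Round & Type after movement & Query & Type if the search continues\\
\midrule
1 & $(z+k,6k,0)$    & cut   & $(z-k-1,6k,2k)$\\
2 & $(z-1,8k,4k)$   & halve & $(z-1,4k,2k)$\\
3 & $(z+k-1,6k,4k)$ & cut   & $(z-k-1,6k,0)$\\
4 & $(z-1,8k,0)$    & halve & $(z-1,4k,0)$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{cut} queries the difference between the two strips in its line,
which have the same $J$, and a positive answer ends the search. In
round~1 we center $I$ in $J$. Halving $J$ in round~2 therefore halves
$I$ as well.

For fixed $u$, an interval of $2j$ values of $v$ contains $j$ lattice
points. The two cuts thus have $(2k+1)3k-k$ and $2k\cdot3k+2k$ points,
and both numbers equal $6k^2+2k$. Each cut lies in a box with
$z-k\leq u\leq z+k$ and $6k$ values of $v$.

The four rounds decrease $z$ by one. Since $u\geq2$ on the grid, no
candidate would remain after $M+N-1$ repetitions. Some cut therefore
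receives a positive answer within
$\lceil\log_2(M+N)\rceil+4(M+N-1)\leq5(M+N)$ rounds.
\end{proof}

Combining Theorems~\ref{thm:fourteen}, \ref{thm:time}
and~\ref{thm:sweep}, we obtain for fixed $s$
\[
 q_1(N,N;s)=
 \begin{cases}
 \Theta(N),&8\leq s\leq13,\\
 2\log_2N+O(1),&s\geq14.
 \end{cases}
\]

\begin{theorem}[Accuracy at a fixed time]\label{thm:fixed}
For all $k,M,N\geq1$, some strategy on $G_{M,N}$ guarantees
$|D_i|\leq12k^2$ for every $i\geq5(M+N)$. If $M,N\geq53k^3$, then for
every strategy and every $d\geq1$, some feasible answers give
$|D_d|\geq12k^2$. In particular,
\[
 s^{\mathrm{fix}}_k(M,N)=12k^2\qquad(M,N\geq53k^3).
\]
\end{theorem}
\begin{proof}
Run the sweep until a cut receives a positive answer. The candidates
then lie in a $4k\times6k$ box. From then on, halve the longer side in
every round. The enclosing box alternates between the shapes
$4k\times6k$ and $6k\times4k$, and always has $12k^2$ points.

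For the lower bound, first consider a planar set of at least $n$
candidates, where $1\leq n<12k^2$. By Proposition~\ref{prop:two}, some
answer to the next query retains a set with more than $2n$ points in
its neighborhood. Some answer to the following query then retains at
least $n+1$ points. Thus in two rounds the target can increase any size
below $12k^2$. Taking $n=12k^2-1$ shows that it can also restore size
at least $12k^2$.

Fix a block $B$ of $5k$ consecutive rows and columns at distance at
least $24k^3$ from the boundary. For $24k^2$ rounds, trajectories
starting in $B$ behave as in the plane. If $d\geq24k^2$, let the target
rest at a vertex of $B$ during the first $d-24k^2$ rounds. Starting
from that single candidate, apply the preceding argument to the
remaining $12k^2$ pairs of rounds. If $d<24k^2$, start from the $25k^2$
points of $B$. When $d$ is odd, keep the larger part in the first
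round. Then restore size at least $12k^2$ in each pair of rounds.
\end{proof}

\section{Search on a Finite Toroidal Grid}\label{sec:torus}

The torus $C_M\square C_N$ has no boundary against which the target
could be driven. The lower bounds for fast search therefore apply there
to strategies of any length.

\begin{theorem}\label{thm:torus}
Let $M,N$ be sufficiently large in terms of $k$. The optimal accuracy
on $C_M\square C_N$ is greater than $\beta k^2$ and at most
$\sigma_k\leq\beta k^2+7k+1$. For $k=1$ it equals $14$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:reduce}(a) holds with cyclic intervals, by the
same proof. A fixed planar strategy of accuracy $\sigma_k$ for the
resulting block uses only a bounded region. It can therefore be played
on every sufficiently large torus.

For the lower bounds let $M,N>14k^2(4k+1)$. If $|D|\leq14k^2$, then
some row and some column are at distance greater than $2k$ from $D$.
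Deleting them leaves a planar rectangle. The neighborhoods of $D$ and
of all subsets of $\Gamma(D)$ are then the same as in the plane.

Define robust sets on the torus by the conditions in the proof of
Theorem~\ref{thm:sigma}. Every set of exactly $14k^2$ points is robust,
by the planar embedding and Lemma~\ref{lem:size}. Hence every robust
set contains a robust set with at most $14k^2$ points. Step~1 of that
proof applies to this subset, so some answer again leaves a robust
subset of the candidates. For $k=1$, the same embedding shows that $14$
candidates expand to at least $27$, of which some answer retains $14$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

For a unit-speed target on large square grids, accuracy eight can be
reached in linear time, and this order is optimal. The best accuracy is
twelve when the stopping time is fixed in advance. It is fourteen when
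the time is sublinear or the grid is closed up to a torus. At speed $k$
these two values become $12k^2$ and $(8\sqrt3-2)k^2+O(k)$.

For $k\geq2$ we have determined $\sigma_k$ only up to an additive term
$7k+1$, and an exact formula would be of interest. We have not
determined the least accuracy on a rectangle when neither the time nor
the stopping rule is restricted. Theorem~\ref{thm:sweep} bounds it by
$6k^2+2k$, and we do not know whether the constant $6$ is optimal.

\end{document}
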